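\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem*{assumptionH}{Assumption H}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{{\rm dist}}

\title{An Optimal Incremental Subgradient Method for Sums of Quasi-convex Functions without a Common Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Yu and Yang proved that an incremental subgradient method globally minimizes a sum of $m$ quasi-convex H\"older functions, provided that the components have a common minimizer and their minimal values are known. We remove both requirements and determine the cost of doing so. Let $\Delta$ be the difference between the minimum of the sum and the sum of the minima, and let $p$ be the H\"older order. An incremental method with adjustable target levels finds a global $\varepsilon$-solution with $O\big((1+\Delta/\varepsilon)^{m-1}\varepsilon^{-2/p}\big)$ evaluations of components and quasi-subgradients, independently of the dimension. For every fixed $m\ge2$ and $p\in(0,1]$ we prove a matching lower bound, which holds even for randomized methods that know all the optimal values. In particular, the dimension-free complexity of minimizing a sum of $m$ Lipschitz quasi-convex functions is $\Theta(\varepsilon^{-(m+1)})$. We also obtain convergence theorems for function values and iterates without a common minimizer, and apply the method to the sum of ratios problem.

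\section{Introduction}
Many models in economics and data analysis lead to the sum-minimization problem
\begin{equation}\label{eq-SP}
\begin{array}{ll}
\min & f(x):=\sum_{i=1}^m f_i(x)\\
\text{s.t.} & x\in X.
\end{array}
\end{equation}
For convex components, incremental subgradient methods, which process one component at a time, were analyzed by Nedi\'c and Bertsekas \cite{NB01}. For fixed $m$ and Lipschitz convex components, the number of subgradients needed to reach accuracy $\varepsilon$ in high dimension is of order $\varepsilon^{-2}$; see \cite{NY83,WS16}.

The same order suffices for a single Lipschitz quasi-convex function, and $O(\varepsilon^{-2/p})$ steps suffice under the H\"older condition of order $p$; see \cite{HLS15,HLY20,Kiwiel01}. Addition does not preserve quasi-convexity, however, so these results do not cover \eqref{eq-SP}. Hu, Yu and Yang \cite{HYY} introduced an incremental method that skips the $i$th component whenever it has reached its minimal value $f_i^*$ over $X$. They proved global convergence under the H\"older condition and the \emph{homogeneous assumption} that one point minimizes all components. Without this assumption their method can stall at a non-optimal point \cite[Example 3.3]{HYY}. With it, \eqref{eq-SP} is equivalent to the consistent feasibility problem $f_i(x)\le f_i^*$, $i=1,\dots,m$, for which further methods and rates are available \cite{CS06,HLYY22}.

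In applications such as the sum of ratios problem, the components usually compete, and the homogeneous assumption fails. Freund and Jarre \cite{FJ01} showed that minimizing a convex function plus one ratio is already NP-hard, and they reduced the problem to a search in as many variables as there are ratios. Pedramfar et al.\ \cite{PKQA26} recently showed that sums of $n+1$ functions from a subclass of the quasi-convex functions encode general smooth minimization on the $n$-dimensional cube. On the positive side, a grid in the space of component values yields approximation schemes for a fixed number of linear ratios, and for other low-rank functions over polyhedra \cite{DL11,MS13}; the same idea is used for Pareto sets in \cite{PY00}. We know of no earlier work that determines the oracle complexity of \eqref{eq-SP} for a fixed number of quasi-convex components.

This paper does so. Our standing hypothesis is the following.
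\begin{itemize}
\item $m\ge2$, the functions $f_1,\dots,f_m:\R^n\to\R$ are continuous and quasi-convex, and $X$ is a closed convex set containing a given point $x_0$.
\end{itemize}
Let $f^*$ be the optimal value of \eqref{eq-SP}. We measure the failure of homogeneity by the gap $\Delta:=f^*-\sum_i f_i^*$. Suppose that the components are H\"older of order $p$ with modulus $L$, that a solution lies within distance $R$ of $x_0$, and that $\Delta\le D$. Our main result (Theorems \ref{thm-upper} and \ref{thm-lower}, Corollary \ref{cor-main}) is that
\begin{equation}\label{eq-main}
\left(1+\frac{\min\{D,LR^p\}}{\varepsilon}\right)^{m-1}\left(\frac{LR^p}{\varepsilon}\right)^{2/p}
\end{equation}
oracle calls are sufficient and, in the worst case, necessary to find a global $\varepsilon$-solution, up to factors depending only on $m$ and $p$. The setting of \cite{HYY} is the case $D=0$.

For the upper bound, we run the cycle of \cite{HYY} with target levels in place of the values $f_i^*$. The targets come from a grid, as in \cite{DL11,MS13,PY00}, and a stopping test adapts the size of the grid to $\Delta$. None of $f_i^*$, $f^*$ and $\Delta$ has to be known. The method also gives the conclusions of \cite[Theorems 3.1--3.3]{HYY} without the homogeneous assumption, with a smaller tolerance for the constant stepsize.

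The lower bound is the main new ingredient. Each quasi-subgradient carries information about many targets, so one might hope to share work among the grid points. We show that in the worst case this saves only a constant factor: the cost of the grid and the cost of a convex problem multiply. The proof uses two known devices, namely hiding the solution at one of many separated locations \cite{NY83} and hiding a string of random signs in a maximum of linear functions \cite{BGP17,GKNS20}. Our construction embeds an independent string for every grid point into just $m$ quasi-convex functions, while keeping the H\"older modulus and the distance to the solution bounded.

Section 2 collects notation and one preliminary lemma. Section 3 contains the method, its convergence analysis and the lower bound. Section 4 treats sums of ratios.

\section{Notations and preliminary results}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $P_X$ for the projection onto $X$. We put $\IN:=\{0,1,\dots\}$, $s_+:=\max\{s,0\}$, and $|u|:=\sum_i|u_i|$ for an integer vector $u$. A function is quasi-convex if all its sublevel sets are convex. For a continuous function $h$, let
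\[
h^{[r]}(y):=\max_{z\in B(y,r)}h(z).
\]

\begin{definition}
A vector $g$ is a quasi-subgradient of $h$ at $x$ if $\langle g,z-x\rangle\le0$ whenever $h(z)<h(x)$. An oracle for \eqref{eq-SP} is a map $(i,x)\mapsto(f_i(x),g_i(x))$, where $g_i(x)$ is a quasi-subgradient of $f_i$ at $x$ of norm one.
\end{definition}
Oracles exist, since $x$ can be separated from the open convex set $\{z:f_i(z)<f_i(x)\}$.

\begin{definition}
A function $h$ is $(p,L)$-H\"older at $x$ if $|h(z)-h(x)|\le L\|z-x\|^p$ for all $z\in\R^n$. It is $(p,L)$-H\"older on a set if this holds at every point of the set.
\end{definition}
We take $p\in(0,1]$ and $L>0$ throughout. For $p>1$, subdividing a segment shows that a function which is H\"older on $X$, as assumed in \cite{HYY}, is constant on $X$.

The next estimate is the standard one behind finite convergence proofs; compare \cite{Kiwiel01} and \cite[Theorem 3.4]{HYY}.
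\begin{lemma}\label{lem-step}
Let $y\in X$ and $v,r>0$. If $f_i(z)>f_i^{[r]}(y)$, then
\[
\|P_X(z-vg_i(z))-y\|^2\le\|z-y\|^2-v(2r-v).
\]
\end{lemma}
\begin{proof}
Put $g:=g_i(z)$. Since $f_i(y+rg)<f_i(z)$, we have $\langle g,z-y\rangle\ge r$. As $P_X$ is nonexpansive, the left-hand side is at most $\|z-y\|^2-2v\langle g,z-y\rangle+v^2$.
\end{proof}

\section{Incremental subgradient method with targets and complexity analysis}
Let $X^*$ be the set of global solutions of \eqref{eq-SP}, and let $f^*:=\inf_Xf$ and $f_i^*:=\inf_Xf_i$. The quantitative results use one assumption.
\begin{assumptionH}
$X^*$ is nonempty, and every $f_i$ is $(p,L)$-H\"older on $X^*$.
\end{assumptionH}

\begin{remark}
Assumptions 1 and 2 of \cite{HYY} imply Assumption H, with $L$ the largest of the moduli used there. When $X^*\neq\emptyset$, the gap $\Delta=f^*-\sum_if_i^*$ belongs to $[0,+\infty]$, and it vanishes exactly when the homogeneous assumption holds.
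\end{remark}

\subsection{Incremental subgradient method with targets}
The method first estimates the minimum of each component. It then tries target levels above these estimates, in order of increasing total excess.

\begin{algorithm}\label{alg-1}
The input is a center $a\in X$, a radius $\rho>0$, a stepsize $v>0$, a margin $r>v/2$ and a mesh $\eta>0$. Put
\[
T:=\left\lfloor\frac{\rho^2}{v(2r-v)}\right\rfloor+1 .
\]
\emph{Phase I.} For each $i=1,\dots,m$, set $z:=a$ and $\ell_i:=+\infty$, and repeat
\[
\ell_i:=\min\{\ell_i,f_i(z)\},\qquad z:=P_X(z-vg_i(z))
\]
$T$ times, stopping earlier if $z\notin B(a,2\rho)$. Then set $\ell:=\sum_{i=1}^m\ell_i$, $\bar x:=a$ and $U:=f(a)$.

\smallskip\noindent
\emph{Phase II.} For each $\nu\in\IN^{m-1}$, in order of nondecreasing $|\nu|$, do the following.
\begin{enumerate}[1.]
\item If $U<\ell+(|\nu|+2m+1)\eta$, stop and return $\bar x$.
\item Set $z:=a$ and $t_i:=\ell_i+(\nu_i+2)\eta$ for $i<m$.
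\item Perform the following cycle $2T$ times, but pass to the next $\nu$ if $z\notin B(a,2\rho)$ at the start of a cycle.
\begin{enumerate}[(a)]
\item Set $t_m:=U-\eta-\sum_{i<m}t_i$.
\item For $i=1,\dots,m$: if $f_i(z)>t_i$, take the step $z:=P_X(z-vg_i(z))$.
\item If none of the $m$ tests in (b) called for a step, set $\bar x:=z$ and $U:=f(z)$.
\end{enumerate}
\end{enumerate}
The output is denoted by $\A(a,\rho,v,r,\eta)$. Items 2 and 3 form the \emph{run} of $\nu$.
\end{algorithm}

\begin{remark}
With $t_i=f_i^*$, item 3(b) is the cycle of \cite[Algorithm 1]{HYY}. Here the targets add up to $U-\eta$, slightly less than the best value found so far, as in the target-level stepsize rules of \cite{NB01}. Only $O(m+n)$ numbers are stored.
\end{remark}

All convergence results follow from the next basic inequality.

\begin{lemma}\label{lem-BI}
Algorithm \ref{alg-1} terminates and returns a point $\bar x\in X\cap B(a,2\rho)$. For every $y\in X\cap B(a,\rho)$, the following statements hold.
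\begin{enumerate}[{\rm (i)}]
\item $f(\bar x)<\sum_{i=1}^m f_i^{[r]}(y)+(2m+1)\eta$.
\item If $f_i^{[r]}(y)\le f_i(y)+\eta$ for all $i$, then at most $3mT\binom{N+m-1}{m-1}$ oracle calls are made, where
\[
N:=\left\lfloor\frac{f(y)-\sum_i\mu_i}{\eta}\right\rfloor,\qquad \mu_i:=\min_{X\cap B(a,2\rho)}f_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call a cycle \emph{idle} if it takes no step. In an idle cycle, $z\in X\cap B(a,2\rho)$ and $f(z)\le\sum_it_i=U-\eta$. Hence $\bar x$ stays in $X\cap B(a,2\rho)$, and $U=f(\bar x)$ never increases. The next cycle of the same run has $\sum_it_i=f(z)-\eta$, so it is not idle. A run of $2T$ cycles therefore takes at least $T$ steps.

Fix $y$ and put $F_i:=f_i^{[r]}(y)$. Call a step along $g_i(z)$ \emph{safe} if $f_i(z)>F_i$. By Lemma \ref{lem-step} and the choice of $T$,
\begin{equation}\label{eq-safe}
\begin{array}{l}
\text{a sequence of safe steps starting at $a$ stays in $B(y,\rho)\subseteq B(a,2\rho)$}\\
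\text{and consists of fewer than $T$ steps.}
\end{array}
\end{equation}
If $\ell_i>F_i$, then all steps of Phase I for $f_i$ are safe. There is then no early stop, so $T$ safe steps are taken, contrary to \eqref{eq-safe}. Thus
\begin{equation}\label{eq-ell}
\mu_i\le\ell_i\le F_i\qquad(i=1,\dots,m).
\end{equation}
For $i=1,\dots,m$, let $k_i$ be the least element of $\IN$ with $\ell_i+(k_i+2)\eta\ge F_i$. Put $\nu^*:=(k_1,\dots,k_{m-1})$ and $N^*:=\sum_{i=1}^mk_i$.

Suppose that the run of $\nu^*$ is executed. It has $t_i\ge F_i$ for $i<m$. If also $t_m\ge F_m$ in all its cycles, then all its steps are safe. The run then has $2T$ cycles and at least $T$ steps, contrary to \eqref{eq-safe}. So in some cycle $t_m<F_m\le\ell_m+(k_m+2)\eta$, which by item 3(a) gives
\begin{equation}\label{eq-U}
U<\ell+(N^*+2m+1)\eta .
\end{equation}
This inequality persists, so the algorithm stops no later than at the first subsequent $\nu$ with $|\nu|\ge N^*$. If the run of $\nu^*$ is not executed, the algorithm stops at some $\nu$ with $|\nu|\le|\nu^*|\le N^*$, and the stopping test gives \eqref{eq-U}. In both cases the algorithm terminates, its output satisfies \eqref{eq-U}, and every executed run has $|\nu|\le N^*$.

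(i) We have $\ell_i+(k_i+2)\eta\le F_i+2\eta$, by \eqref{eq-ell} if $k_i=0$ and by minimality otherwise. Sum over $i$ and use \eqref{eq-U}.

(ii) The integer $k:=\lfloor(f_i(y)-\mu_i)/\eta\rfloor$ is nonnegative, and \eqref{eq-ell} gives $\ell_i+(k+2)\eta>f_i(y)+\eta\ge F_i$. Hence $k_i\le k$, and so $N^*\le N$. There are $\binom{N+m-1}{m-1}$ vectors $\nu\in\IN^{m-1}$ with $|\nu|\le N$. Each run makes at most $2mT$ calls, and Phase I makes at most $mT$. The values assigned to $U$ are known from these calls.
\end{proof}

Given stepsizes $v_k>0$, define
\begin{equation}\label{eq-xk}
x_k:=\A\left(x_0,\;k,\;v_k,\;\Big(1+\frac1k\Big)\frac{v_k}2,\;\frac1k\right),\qquad k\ge1.
\end{equation}
This sequence uses no constants of the problem. We consider constant and diminishing stepsizes in turn.

\begin{theorem}\label{thm-const}
Under Assumption H, the sequence \eqref{eq-xk} with $v_k\equiv v$ satisfies
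\[
\limsup_{k\to\infty}f(x_k)\le f^*+mL(v/2)^p .
\]
\end{theorem}
\begin{proof}
Let $x^*\in X^*$ and $k\ge\|x^*-x_0\|$. Lemma \ref{lem-BI}(i) with $y=x^*$ gives $f(x_k)<f^*+mL(1+1/k)^p(v/2)^p+(2m+1)/k$.
\end{proof}

\begin{remark}
Under the homogeneous assumption, \cite[Theorem 3.1]{HYY} bounds the lower limit with the tolerance $2^{1-p}m^{1+p}L(v/2)^p$. The tolerance above is smaller by the factor $2^{1-p}m^p$. It equals the one obtained, again under that assumption, for the randomized method of \cite{HYY}.
\end{remark}

\begin{theorem}\label{thm-dimi}
If $v_k\to0$, then the sequence \eqref{eq-xk} satisfies $f(x_k)\to f^*$, without Assumption H. If $f$ is coercive, then also $\dist(x_k,X^*)\to0$.
\end{theorem}
\begin{proof}
For every $y\in X$, Lemma \ref{lem-BI}(i) and continuity give $\limsup_kf(x_k)\le f(y)$. This proves the first assertion. If $f$ is coercive, then $\{x_k\}$ is bounded, and its cluster points lie in $X^*$.
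\end{proof}

Without the homogeneous assumption $X^*$ may be disconnected, and \eqref{eq-xk} may jump between its parts. The following nested search, modeled on the usual bisection proof of compactness, selects a single solution. Write $\A_k(a,\rho):=\A(a,\rho,2^{-k},2^{-k},k^{-2})$.

\begin{algorithm}\label{alg-2}
Keep a finite list of balls $B_j=B(a_j,\rho_j)$, $j=0,1,\dots$, where $a_0=x_0$ and $\rho_j=2^{-j}$ for $j\ge1$. Initially the list contains only $B_0$, with $\rho_0=1$. At iteration $k\ge1$, compute $u_k:=f(\A_k(x_0,k))+1/k$, and compute $y_j:=\A_k(a_j,\rho_j)$ for each listed ball. Say that $B_j$ \emph{passes} if $f(y_j)\le u_k$.
\begin{itemize}
\item If $B_0$ fails, double $\rho_0$, delete the other balls, and set $x_k:=x_0$.
\item Otherwise let $j$ be the largest index such that $B_0,\dots,B_j$ all pass. Set $x_k:=y_j$, delete the balls after $B_j$, and append $B_{j+1}$ with center $x_k$.
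\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm-iter}
Under Assumption H, the sequence $\{x_k\}$ of Algorithm \ref{alg-2} converges to a point of $X^*$.
\end{theorem}
\begin{proof}
If $B(a,\rho)$ meets $X^*$, then Lemma \ref{lem-BI}(i) gives
\[
f(\A_k(a,\rho))<f^*+mL2^{-kp}+(2m+1)k^{-2}.
\]
Hence $u_k\to f^*$. Since $u_k\ge f^*+1/k$, there is also a $k_0$ such that, at every iteration $k\ge k_0$, all listed balls that meet $X^*$ pass. Moreover, consecutive centers in the list satisfy $\|a_{j+1}-a_j\|\le2\rho_j$.

Call the index $j$ \emph{settled} if, from some iteration on, $B_j$ is in the list, does not change, and always passes. Each failure of $B_0$ doubles its radius, so $0$ is settled. From then on $x_k$ is the last center in the list, so that $\|x_k-x_0\|\le2\rho_0+2$, and $f(x_k)\le u_k$. It follows that $\dist(x_k,X^*)\to0$.

Suppose that $0,\dots,j$ are settled. Eventually $B_{j+1}$ is always in the list and changes only when it fails, in which case it becomes $B(x_k,2^{-j-1})$. For large $k$ this ball meets $X^*$ and never fails. Thus $j+1$ is settled, and by induction so is every index. For each $j\ge1$, therefore, all but finitely many $x_k$ lie within $\sum_{l\ge j}2\rho_l=2^{2-j}$ of the final center $a_j$. So $\{x_k\}$ is a Cauchy sequence, and its limit lies in the closed set $X^*$.
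\end{proof}

Each iteration above involves complete calls of Algorithm \ref{alg-1}, and convergence alone could also be achieved by an exhaustive search of $X$. The advantage of the method is that its cost does not depend on $n$.

\begin{theorem}\label{thm-upper}
Suppose that Assumption H holds. Let $\varepsilon,R>0$ with $\dist(x_0,X^*)\le R$, and put $\eta:=\varepsilon/(3m+1)$ and $v:=(\eta/L)^{1/p}$. Then $\bar x:=\A(x_0,R,v,v,\eta)$ satisfies $f(\bar x)<f^*+\varepsilon$, and the number of oracle calls is at most
\begin{equation}\label{eq-upper}
3m\left(1+\Big(\frac{(3m+1)LR^p}{\varepsilon}\Big)^{2/p}\right)\binom{N+m-1}{m-1},
\end{equation}
where $N:=\lfloor(3m+1)\min\{\Delta,3mLR^p\}/\varepsilon\rfloor$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem-BI} with $y\in X^*\cap B(x_0,R)$. Since $f_i^{[v]}(y)\le f_i(y)+\eta$, part (i) gives $f(\bar x)<f^*+(3m+1)\eta$, and part (ii) applies with $T\le1+(LR^p/\eta)^{2/p}$. Finally, $\mu_i\ge f_i^*$ and $\mu_i\ge f_i(y)-L(3R)^p$, so $f(y)-\sum_i\mu_i\le\min\{\Delta,3mLR^p\}$.
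\end{proof}

\begin{remark}
If $\Delta<\varepsilon/(3m+1)$, the binomial coefficient equals one. For $\varepsilon\le LR^p$ the cost is then $O\big(m(mLR^p/\varepsilon)^{2/p}\big)$, with a constant depending only on $p$. This is the order, in both $m$ and $\varepsilon$, that the proof of \cite[Theorem 3.3]{HYY} gives when $\Delta=0$ and all $f_i^*$ are known.
\end{remark}

\subsection{Optimality of the complexity bound}
We now show that no method improves the order of \eqref{eq-upper}. A \emph{randomized method with $K$ calls} chooses at most $K$ queries $(i,x)$ and then an output in $X$. Each choice is an arbitrary measurable function of a random seed and the earlier answers. The method \emph{succeeds} if its output $x$ satisfies $f(x)\le f^*+\varepsilon$.

\begin{theorem}\label{thm-lower}
Let $m\ge2$, $p\in(0,1]$, $L,R,\varepsilon>0$ and $0\le D\le LR^p$, and suppose that $\kappa:=LR^p/(400\varepsilon)\ge1$. There are a dimension $n\le m\kappa+256\kappa^{2/p}$ and a finite family of problems \eqref{eq-SP} with $X=\R^n$ and $x_0=0$, each equipped with an oracle, with the following properties.
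\begin{enumerate}[{\rm (i)}]
\item In each problem, the components are $(p,L)$-H\"older on $\R^n$, $\dist(0,X^*)\le R$, and $\Delta\le D$. The functions $f_1,\dots,f_{m-1}$ and the values $f^*,f_1^*,\dots,f_m^*$ are the same throughout the family.
\item Every randomized method with $K$ calls that succeeds with probability at least $1/2$ on each problem of the family has
\begin{equation}\label{eq-low1}
K\ge\kappa^{2/p}\max\left\{1,\frac{D}{400(m-1)\varepsilon}\right\}^{m-1}.
\end{equation}
\end{enumerate}
If $p=1$, there is also such a family in which $f_m$ is convex and \eqref{eq-low1} is replaced by
\begin{equation}\label{eq-low2}
K\ge\kappa^{2}\max\left\{1,\frac{D}{3200\,\varepsilon}\right\}^{m-1}.
\end{equation}
\end{theorem}

The proof needs three lemmas. Each of the first $m-1$ components will select one coordinate of a grid point. The last component will cancel their sum and attach a convex search problem to the selected point. Only one of these search problems will lead to the optimal value.

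We start with the selecting function. Fix $q\in\IN$. For $r\in\{0,\dots,q\}$, let $\mathbf 1_r\in\R^q$ consist of $r$ ones followed by zeros, and define
\begin{align*}
\lambda_r(\xi)&:=\frac r4+\frac34\sum_{l\le r}\xi_l+\frac54\sum_{l>r}\xi_l &&(\xi\in\R^q),\\
\theta_r(s)&:=s+\frac12\Big(\big|\min\{s,q\}-r\big|-\frac12\Big)_+ &&(s\in\R).
\end{align*}
(For $q=0$ the space $\R^q$ is a point and $\lambda_0=0$.) Direct substitution gives
\begin{equation}\label{eq-lambda}
\lambda_r(\mathbf 1_s)=s+\tfrac14|s-r|\qquad(r,s\in\{0,\dots,q\}).
\end{equation}
Each $\theta_r$ is continuous and piecewise linear with slopes in $[\frac12,\frac32]$, so it has an increasing $2$-Lipschitz inverse on $\R$. Put
\[
h(\xi):=\max\Big\{0,\ \max_{0\le r\le q}\theta_r^{-1}(\lambda_r(\xi))\Big\}.
\]

\begin{lemma}\label{lem-h}
The function $h$ is quasi-convex and $\frac52\sqrt q$-Lipschitz. Moreover:
\begin{enumerate}[{\rm (i)}]
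\item $h(\mathbf 1_s)=s$ for $s=0,\dots,q$;
\item for every $\xi\in\R^q$ there is $r\in\{0,\dots,q\}$ with $\lambda_r(\xi)\le h(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonempty sublevel sets of $h$ are intersections of half-spaces, and $\|\nabla\lambda_r\|\le\frac54\sqrt q$. This gives the first assertion. For $k\in\IN$ we have $\frac12(k-\frac12)_+\ge\frac k4$. So \eqref{eq-lambda} yields $\lambda_r(\mathbf 1_s)\le\theta_r(s)$, with equality for $r=s$, and (i) follows. For (ii), let $s:=h(\xi)\ge0$, and let $r$ be an integer nearest to $\min\{s,q\}$. Then $\lambda_r(\xi)\le\theta_r(s)=s$.
\end{proof}

Put $d:=m-1$ and $Q:=\{0,\dots,q\}^d$. The construction has the following further parameters, to be chosen later:
\begin{itemize}
\item numbers $M\ge\max\{1,dq\}$ and $\gamma\in(0,M]$, with $J:=\lfloor M^2/\gamma^2\rfloor$;
\item a nonempty set $E\subseteq Q$ with $|b-c|\ge16\gamma$ for distinct $b,c\in E$;
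\item a continuous nondecreasing function $\varphi:\R\to\R$ such that $\varphi(\gamma)>0$, $\varphi(k)=k$ for all integers $k\in[-dq,dq]$, and
\begin{equation}\label{eq-phi}
\sum_{i=1}^m\varphi(s_i)\ge\varphi\Big(\min\Big\{\gamma,\sum_{i=1}^ms_i\Big\}\Big)\quad\text{if } s_1,\dots,s_d\ge0,\ s_m\ge-dq .
\end{equation}
\end{itemize}
Write $x=(w,y)$ with $w=(w_1,\dots,w_d)\in(\R^q)^d$ and $y\in\R^J$, so that $n=dq+J$. Partition $Q$ into cells $Q_b$, $b\in E$, by assigning each point to a nearest element of $E$ in the norm $|\cdot|$. Note that $b\in Q_b$. Define the convex functions
\[
G_b(w):=\max_{u\in Q_b}\Big(-\sum_{i=1}^d\lambda_{u_i}(w_i)\Big),\qquad G(w):=\max_{b\in E}G_b(w).
\]
We use three kinds of labeled convex functions of $x$, called \emph{pieces}:
\[
\begin{array}{lll}
\text{sign pieces:}& S_{b,j,\tau}(x):=G_b(w)+\gamma+\tau\sqrt M\,y_j &(b\in E,\ 1\le j\le J,\ \tau=\pm1),\\[2pt]
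\text{lids:}& C_b(x):=G_b(w)+\gamma &(b\in E),\\[2pt]
\text{the base:}& \max\{G(w),-dq\}.&
\end{array}
\]
A problem of the family is indexed by $\sigma=(\sigma_{b,j})\in\{\pm1\}^{E\times\{1,\dots,J\}}$ and $c\in E$. Its \emph{present} pieces are the base, all $S_{b,j,\sigma_{b,j}}$, and all lids except $C_c$. Let $H$ be the maximum of the present pieces, and put
\begin{equation}\label{eq-hard}
f_i(x):=\varphi(h(w_i))\quad(i\le d),\qquad f_m(x):=\varphi(H(x)).
\end{equation}
These functions are continuous and quasi-convex. Each $G_b$ is $\frac54\sqrt{dq}$-Lipschitz, so both $h$ and $H$ are $\frac52\sqrt M$-Lipschitz.

\begin{lemma}\label{lem-family}
For the components \eqref{eq-hard} and $X=\R^n$, the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $f_1^*=\dots=f_d^*=0$ and $f_m^*=-dq$. Also $f^*=0$, and this value is attained in $B(0,\sqrt{2M})$.
\item If $f(x)<\varphi(\gamma)$, then $H(x)<C_c(x)$.
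\end{enumerate}
\end{lemma}
\begin{proof}
Applying Lemma \ref{lem-h}(ii) to each $w_i$, we get
\begin{equation}\label{eq-cancel}
\sum_{i=1}^dh(w_i)+G(w)\ge0 .
\end{equation}
Since $H(x)\ge\max\{G(w),-dq\}$, \eqref{eq-phi} gives $f\ge\varphi(0)=0$. If $H(x)\ge C_c(x)$, then $H(x)$ is at least the value of every lid, so $H(x)\ge G(w)+\gamma$. Now \eqref{eq-cancel} and \eqref{eq-phi} give $f(x)\ge\varphi(\gamma)$. This proves (ii).

Define $x^*=(w^*,y^*)$ by $w_i^*:=\mathbf 1_{c_i}$ and $y_j^*:=-\gamma\sigma_{c,j}/\sqrt M$. Then $\|x^*\|^2\le dq+J\gamma^2/M\le2M$. By \eqref{eq-lambda},
\[
G_b(w^*)=-|c|-\tfrac14\min_{u\in Q_b}|u-c| .
\]
For $b\ne c$ and $u\in Q_b$, we have $16\gamma\le|b-u|+|u-c|\le2|u-c|$. Hence $G_c(w^*)=-|c|$, and $G_b(w^*)\le-|c|-2\gamma$ for $b\ne c$. At $x^*$, the base and the present sign pieces with index $c$ therefore equal $-|c|$, while every piece with index $b\neq c$ is at most $G_b(w^*)+2\gamma\le-|c|$. So $H(x^*)=-|c|$, and Lemma \ref{lem-h}(i) gives $f(x^*)=\sum_ic_i-|c|=0$.

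Finally, $h\ge0=h(0)$ and $H\ge-dq$. The latter bound is attained at $x^*$ if $q=0$. If $q\ge1$, it is attained when $y=0$ and all coordinates of $w$ are large.
\end{proof}

The next lemma extends the sign-guessing argument of \cite{BGP17,GKNS20} to $|E|$ strings.

\begin{lemma}\label{lem-info}
The problems \eqref{eq-hard} have oracles with the following property. If $(\sigma,c)$ is chosen uniformly at random, then the output $x$ of any randomized method with $K$ calls satisfies
\[
\mathbf P\{f(x)<\varphi(\gamma)\}\le\frac{2(K+1)}{J|E|},
\]
where $|E|$ is the cardinality of $E$.
\end{lemma}
\begin{proof}
For $i\le d$, use any oracle independent of $(\sigma,c)$. To answer a query $(m,x)$, list all pieces, present or not, by decreasing value at $x$. Break ties by a fixed order of the labels in which the sign pieces come first. \emph{Inspect} the pieces in the order of the list until a present piece $V$ is found. Then $V(x)=H(x)$. Return $\varphi(V(x))$ and the normalization of a subgradient $g$ of $V$ at $x$, chosen by a rule depending only on $V$ and $x$. If $g=0$, return a fixed unit vector instead. This answer is valid, because $f_m(z)<f_m(x)$ implies $V(z)\le H(z)<V(x)$ and hence $\langle g,z-x\rangle<0$; in particular, no such $z$ exists if $g=0$.

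Let the method make one extra query to $f_m$ at its output. Consider the \emph{reference experiment}, which has the same seed and the same $\sigma$, but in which all lids are present. Let $W$ be the set of $b\in E$ for which $C_b$ is inspected at some time in this experiment. Then $W$ is independent of $c$.

We first bound the expected size of $W$. Say that $\sigma_{b,j}$ is \emph{exposed} when one of $S_{b,j,\pm1}$ is inspected for the first time. The seed and the outcomes of the past inspections determine which piece is inspected next. Conditionally on this history, the unexposed signs are therefore independent and uniform. Each exposure thus finds a present piece, and ends the current query, with conditional probability $1/2$. So a query exposes at most two signs in expectation, and the experiment exposes at most $2(K+1)$ in expectation.

At any $x$ and for any $j$, one of the pieces $S_{b,j,\pm1}$ has value at least $C_b(x)$ and precedes $C_b$ in the list. Hence all $J$ signs $\sigma_{b,j}$ are exposed for every $b\in W$. It follows that $\mathbf E|W|\le2(K+1)/J$.

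If $c\notin W$, then the experiment on the problem $(\sigma,c)$ coincides with the reference experiment, inspection by inspection, and never inspects $C_c$. On the other hand, if the output satisfies $f(x)<\varphi(\gamma)$, then $C_c(x)>H(x)$ by Lemma \ref{lem-family}(ii), so the extra query inspects $C_c$. The probability in question is therefore at most $\mathbf P\{c\in W\}=\mathbf E|W|/|E|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Below we choose the parameters so that $M\le d\kappa$, the components \eqref{eq-hard} are $(p,L_0)$-H\"older on $\R^n$, and
\begin{equation}\label{eq-goal}
\frac M\gamma=16\kappa^{1/p},\qquad L_0(2M)^{p/2}\le170\,\kappa\,\varphi(\gamma),\qquad \frac{2\varepsilon dq}{\varphi(\gamma)}\le D .
\end{equation}
Given such a choice, consider the rescaled components
\[
\tilde f_i(x):=\frac{2\varepsilon}{\varphi(\gamma)}\,f_i\Big(\frac{\sqrt{2M}}R\,x\Big)
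\]
with the corresponding oracles. Their H\"older modulus is at most $340\varepsilon\kappa/R^p\le L$. By Lemma \ref{lem-family}(i), the rescaled problem has a solution in $B(0,R)$ and has gap $2\varepsilon dq/\varphi(\gamma)\le D$. This proves (i), and $n=dq+J$ obeys the stated bound. Success on the rescaled problem yields a point at which $f\le\varphi(\gamma)/2$. By Lemma \ref{lem-info}, a method as in (ii) has $K+1\ge J|E|/4$. Since $J\ge255\kappa^{2/p}$, we obtain
\begin{equation}\label{eq-K}
K\ge\kappa^{2/p}|E| .
\end{equation}

\emph{The choice for \eqref{eq-low1}.} Take
\[
M:=\kappa,\qquad\gamma:=\frac{\kappa^{1-1/p}}{16},\qquad q:=\Big\lfloor\frac D{400d\varepsilon}\Big\rfloor,\qquad E:=Q .
\]
Then $dq\le M$ and $16\gamma\le1$, as required. Define
\[
\psi(s):=\min_{k\in\Z}\Big\{k+\frac{(s-k)_+}{\gamma}\Big\},\qquad\varphi(s):=\min\{\psi(s),dq+1\}.
\]
Explicitly, $\psi(k+t)=k+\min\{1,t/\gamma\}$ for $k\in\Z$ and $t\in[0,1]$. Thus $\psi$ is continuous and nondecreasing, it fixes the integers, and $\varphi(\gamma)=1$. It is also subadditive, because $(s+s'-k-k')_+\le(s-k)_++(s'-k')_+$. This proves \eqref{eq-phi} when $\varphi(s_i)=\psi(s_i)$ for all $i$. Otherwise one term on the left of \eqref{eq-phi} equals $dq+1$ and the others add up to at least $-dq$, so the sum is at least $1=\varphi(\gamma)$.

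Let $s,s'\ge-dq$ and $t:=|s-s'|$. By subadditivity and the range of $\varphi$ on $[-dq,\infty)$,
\[
|\varphi(s)-\varphi(s')|\le\min\{\psi(t),2dq+1\}\le\min\{t/\gamma,\ t+1,\ 2M+1\}.
\]
For $t\le\gamma$ this is at most $(t/\gamma)^p$. For $t\ge\gamma$ it is at most
\[
1+\min\{t,2M\}\le1+t^p(2M)^{1-p}\le3(t/\gamma)^p,
\]
since $M^{1-p}=(16\gamma)^{-p}$. We may therefore take $L_0:=3\big(5\sqrt M/(2\gamma)\big)^p$, for which $L_0(2M)^{p/2}=3(40\sqrt2)^p\kappa\le170\kappa$. The other relations in \eqref{eq-goal} are immediate. Now \eqref{eq-low1} follows from \eqref{eq-K} and $|E|=(q+1)^d$.

\emph{The choice for \eqref{eq-low2}.} Let $p=1$, and take
\[
M:=d\kappa,\qquad\gamma:=\frac d{16},\qquad q:=\Big\lfloor\frac D{400\varepsilon}\Big\rfloor,\qquad\varphi(s):=s .
\]
Then $dq\le M$, \eqref{eq-phi} holds, and $f_m=H$ is convex. With $L_0:=\frac52\sqrt M$ we have $L_0\sqrt{2M}=40\sqrt2\,\kappa\gamma$. Also $2\varepsilon dq/\gamma=32\varepsilon q\le D$, so \eqref{eq-goal} holds. Let $E$ be a maximal subset of $Q$ with $|b-c|\ge d$ for distinct $b,c\in E$. Every point of $Q$ is within distance $d$ of $E$ in the norm $|\cdot|$, and at most $2^d\binom{2d}d\le8^d$ vectors $u\in\Z^d$ satisfy $|u|\le d$. Hence $|E|\ge\max\{1,(q+1)/8\}^d$, and \eqref{eq-K} gives \eqref{eq-low2}.
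\end{proof}

To combine the two bounds, consider all problems \eqref{eq-SP}, in all dimensions, whose components are $(p,L)$-H\"older on $X$ and for which $\dist(x_0,X^*)\le R$ and $\Delta\le D$. Let $K^*$ be the least $K$ such that some randomized method with $K$ calls, given $X$, $x_0$ and these constants, succeeds with probability at least $1/2$ for every such problem and every oracle.

\begin{corollary}\label{cor-main}
Let $0<\varepsilon\le LR^p/400$ and $D\in[0,+\infty]$. The ratio of $K^*$ to \eqref{eq-main} lies between two positive constants depending only on $m$ and $p$. If $p=1$ and $D\le LR$, it lies between $C^{-m}$ and $C^m$ for an absolute constant $C$. The upper bounds are attained by the deterministic Algorithm \ref{alg-1}, which does not use $D$.
\end{corollary}
\begin{proof}
The first assertion follows from \eqref{eq-upper} and from \eqref{eq-low1}, applied with $\min\{D,LR^p\}$ in place of $D$. For the second, use \eqref{eq-low2} and \eqref{eq-upper}, noting that $N\le7(m-1)D/\varepsilon$ implies $\binom{N+m-1}{m-1}\le\big(e(1+7D/\varepsilon)\big)^{m-1}$.
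\end{proof}

\begin{remark}
For Lipschitz components and an unrestricted gap, the complexity is of order $(LR/\varepsilon)^{m+1}$. In particular, adding one known quasi-convex function to a convex function raises it from $\varepsilon^{-2}$ to $\varepsilon^{-3}$. For fixed $m$, $p$, $L$ and $R$, the order $\varepsilon^{-2/p}$ of the homogeneous case persists if and only if $D=O(\varepsilon)$. The corollary does not determine the complexity in a fixed dimension, and for $p<1$ the constants in our two bounds differ by a factor $m^{O(m)}$.
\end{remark}

\section{Application to sum of ratios problems}
We finish with the problem that motivated \cite{HYY}:
\begin{equation}\label{eq-SOR}
\begin{array}{ll}
\max & \sum_{i=1}^m \alpha_i(x)/\beta_i(x)\\
\text{s.t.} & x\in X.
\end{array}
\end{equation}
Here $\alpha_i:\R^n\to\R$ is concave, $\beta_i:\R^n\to\R$ is convex, and both are $\Lambda$-Lipschitz. We assume that $\beta_i\ge\beta_0>0$ and $0\le\alpha_i/\beta_i\le\bar\tau$ on $X$. The ratios need not have a common maximizer.

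\begin{corollary}
Suppose that \eqref{eq-SOR} has a solution in $B(x_0,R)$, and put $L:=\Lambda(1+\bar\tau)/\beta_0$. Algorithm \ref{alg-1} finds a point of $X$ whose value is within $\varepsilon$ of the global maximum. It uses at most $C_m(1+LR/\varepsilon)^{m+1}$ projections onto $X$ and first-order evaluations of the functions $\alpha_i,\beta_i$, where $C_m$ depends only on $m$.
\end{corollary}
\begin{proof}
Put $\hat\alpha_i:=(\alpha_i)_+$, $\hat\beta_i:=\max\{\beta_i,\beta_0\}$ and $f_i:=-\hat\alpha_i/\hat\beta_i$, so that $f_i=-\alpha_i/\beta_i$ on $X$. The set $\{f_i\le s\}$ is $\R^n$ for $s\ge0$ and is the convex set $\{\alpha_i\ge|s|\hat\beta_i\}$ for $s<0$. Hence $f_i$ is quasi-convex.

Fix $x\in X$ and put $\tau:=\alpha_i(x)/\beta_i(x)$. For every $z\in\R^n$,
\[
|f_i(z)-f_i(x)|=\frac{|\hat\alpha_i(z)-\hat\alpha_i(x)-\tau(\hat\beta_i(z)-\hat\beta_i(x))|}{\hat\beta_i(z)}\le L\|z-x\|,
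\]
so Assumption H holds with $p=1$. The convex function $\tau\beta_i-\alpha_i$ vanishes at $x$ and is negative wherever $f_i<f_i(x)$. Any nonzero subgradient of it at $x$ can therefore be normalized to give $g_i(x)$; if the subgradient is zero, any unit vector will do. Algorithm \ref{alg-1} queries only points of $X$ and makes at most one projection per call, so Theorem \ref{thm-upper} gives the result.
\end{proof}

By \eqref{eq-upper}, the cost falls to order $\varepsilon^{-2}$ whenever the sum of the individual maxima exceeds the optimal value by $O(\varepsilon)$. Theorem \ref{thm-lower} concerns general quasi-convex components; we do not claim that the exponent $m+1$ is optimal for the subclass \eqref{eq-SOR}.

\end{document}
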